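# The Price of Invertibility for Lipschitz Encoders in Partially Linear CCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Invertible encoders make latent representations interpretable, but the features most correlated with an auxiliary view need not be invertible. We quantify the correlation lost by partially linear invertible canonical correlation analysis (PLiCCA) in terms of the upper Lipschitz constant $M$ of the encoder, allowing any positive lower Lipschitz constant. We assume that the target view has a density bounded above and below on a $d$-dimensional cube, and that there is a gap after the $d$th canonical correlation. We also assume that the unconstrained canonical embedding is Lipschitz and maps two disjoint regions bi-Lipschitzly onto the same ball. The loss then has exact order $M^{-(d-1)/2}$ for every odd $d\ge3$. For $d=2$ it has order $M^{-2/3}$, up to a logarithmic factor. For even $d\ge4$ its order lies between $M^{-d/2+2/(d+4)}$ and $M^{-d/2+1}$. These rates follow from a quantitative theorem on approximating Lipschitz maps by embeddings. Its main ingredient is a Lipschitz collapse of the cube onto a polyhedron of less than half its dimension.

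## 1 INTRODUCTION

Supervised disentanglement asks two things of a representation. Its coordinates should be strongly associated with interpretable auxiliary variables, and the data should be recoverable from them. Buenfil and Lila (2026) combine these requirements in PLiCCA. In its two-stage form, PLiCCA maximizes the canonical correlations between auxiliary data $X\in\mathbb R^p$ and an encoding $g(W)$ of a target view $W\in\mathbb R^d$, over bi-Lipschitz maps $g$.

The two requirements can conflict. Without the bi-Lipschitz constraint, the optimal encoder $u$ is a linear function of $\mathbb E[X\mid W]$ (Michaeli et al., 2016), and it may send different parts of the data space to the same place. This leaves a basic question open: how much correlation does invertibility cost?

For $d\ge2$, every square-integrable map of a cube into $\mathbb R^d$ is an $L^2$ limit of diffeomorphisms (Brenier and Gangbo, 2003). Invertibility alone therefore costs nothing. It becomes a restriction once the encoder must also be stable, so the quantity to determine is the cost as a function of the Lipschitz constant.

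**Contributions.**

(i) For $d\ge3$, we show that every Lipschitz map $u:[0,1]^d\to\mathbb R^d$ is within squared $L^2$ distance $O(M^{-\lfloor(d-1)/2\rfloor})$ of a bi-Lipschitz map with upper constant $M$. For $d=2$ we obtain $O((\log M/M)^{2/3})$. The lower Lipschitz constant is positive but not quantified.

(ii) We prove lower bounds for every $u$ with two overlapping sheets. They match the upper bounds up to constants in odd dimensions, and up to a logarithmic factor in the plane. In even dimensions $d\ge4$, a gap of less than one remains in the exponent.

(iii) Under density and spectral gap assumptions, we show that the same rates govern the correlation lost by PLiCCA.

## 2 BACKGROUND AND RELATED WORK

Approximation by diffeomorphisms underlies universality results for deep networks viewed as flows (Li et al., 2023). For invertible targets, there are universality theorems (Teshima et al., 2020) and quantitative constructions (Jin et al., 2024; Geshkovski and Ruiz-Balet, 2026). Lipschitz control matters for the stability of invertible networks (Behrmann et al., 2021) and is used to regularize autoencoders (Zhan et al., 2026). Cornish et al. (2020) show that bi-Lipschitz constants of flows must diverge when supports differ topologically. To our knowledge, the optimal dependence of the $L^2$ error on $M$ for non-injective targets has not been determined in any dimension $d\ge2$.

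The closest mathematical work concerns Sobolev homeomorphisms. Hencl and Malý (2010) use linking numbers to show that their Jacobians cannot change sign when the integrability exponent exceeds $\lfloor d/2\rfloor$. In the same range, Bouchala et al. (2024) show that weak limits with positive Jacobian are injective almost everywhere. Our odd-dimensional lower bound is a quantitative form of their argument. A direct use of that argument gives $M^{-\lfloor d/2\rfloor}$, and we show that the error is polynomially larger in even dimensions.

Below the threshold $\lfloor d/2\rfloor$, Campbell et al. (2018) construct a homeomorphism whose Jacobian changes sign. We take from that work the idea of projecting a Cantor grid along a generic direction. Our construction also draws on the nested cubes of Kaufman (1979) and the thin tentacles of Bouchala et al. (2019). Those works construct particular examples, whereas we must approximate an arbitrary map at the optimal cost.

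## 3 THE PRICE OF INVERTIBILITY

### 3.1 Population problem

Let $Q=[0,1]^d$. A map is bi-Lipschitz with parameters $(m,M)$ if $m|x-y|\le|g(x)-g(y)|\le M|x-y|$. Let $\mathcal C(M)$ be the set of maps $Q\to\mathbb R^d$ that have this property for some $m>0$.

Let $W\in Q$, and let $X\in\mathbb R^p$, $p\ge d$, be centered and whitened. Write $\gamma_1^2\ge\dots\ge\gamma_p^2$ for the eigenvalues of the covariance of $\mathbb E[X\mid W]$, with orthonormal eigenvectors $\theta_i^*$, and set $\gamma_{p+1}=0$. For $\gamma_i>0$, put

$$u_i(W)=\gamma_i^{-1}\theta_i^{*\top}\mathbb E[X\mid W].$$

The *unconstrained canonical embedding* is $u=(u_1,\dots,u_d)$. The *price of invertibility* is

$$\Delta(M)=\sum_{i=1}^d\gamma_i^2-\sup_{\substack{g\in\mathcal C(M),\ \mathbb E g(W)=0\\ \Sigma_{g(W)}=\Sigma_{T^\top X}=I_d}}\ \sum_{i=1}^d\mathbb E\big[g_i(W)\,\theta_i^\top X\big]^2,$$

where $T=[\theta_1,\dots,\theta_d]$. The supremum is the value of the PLiCCA problem with the constraint set $\mathcal C_{\rm NF}$ of Buenfil and Lila (2026), in the limit $m\downarrow0$.

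We say that $u$ *overlaps* if it maps each of two disjoint open subsets of $Q$ bi-Lipschitzly onto the same ball. A $C^1$ map overlaps as soon as two interior points with nonsingular Jacobian have the same image.

### 3.2 Approximation by Lipschitz embeddings

Define

$$\mathcal E(u,M)=\inf_{g\in\mathcal C(M)}\int_Q|g-u|^2,\qquad s=\Big\lfloor\frac{d-1}2\Big\rfloor,\qquad \alpha_d=\begin{cases}\frac{d-1}{2},&d\text{ odd},\\[2pt] \frac d2-\frac2{d+4},&d\text{ even}.\end{cases}$$

**Theorem 3.1** *Let $d\ge2$ and let $u:Q\to\mathbb R^d$ be Lipschitz. There are $c,C>0$, depending on $u$ and $d$, such that the following hold for all large $M$.*

*(i) If $u$ overlaps, then every injective $M$-Lipschitz map $g:Q\to\mathbb R^d$ satisfies $\int_Q|g-u|^2\ge cM^{-\alpha_d}$.*

*(ii) If $d\ge3$, then $\mathcal E(u,M)\le CM^{-s}$.*

*(iii) If $d=2$, then $\mathcal E(u,M)\le C(\log M/M)^{2/3}$.*

### 3.3 Connection to PLiCCA

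**Theorem 3.2** *Suppose that $W$ has a density on $Q$ bounded between two positive constants, that $\gamma_d>\gamma_{d+1}$, and that the unconstrained canonical embedding is Lipschitz and overlaps. Then, as $M\to\infty$,*

$$\begin{aligned}&\Delta(M)\asymp M^{-(d-1)/2}&&\text{for odd }d\ge3,\\ M^{-2/3}\lesssim\ &\Delta(M)\lesssim(\log M/M)^{2/3}&&\text{for }d=2,\\ M^{-d/2+2/(d+4)}\lesssim\ &\Delta(M)\lesssim M^{-d/2+1}&&\text{for even }d\ge4.\end{aligned}$$

*The upper bounds do not require overlap.*

**Remark 1** *The assumptions hold when an auxiliary variable responds to the magnitude of a factor but not to its sign. For example, take $W$ uniform, let $u(W)$ be the standardization of $(|W_1-\frac12|,W_2,\dots,W_d)$, and let $X=(u(W)+N)/\sqrt2$ with $N$ an independent standard Gaussian vector.*

**Remark 2** *For $d=1$, continuous injective maps are monotone. The error for an overlapping $u$ therefore stays bounded away from zero.*

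## 4 METHODOLOGY

We describe the ideas here and defer all proofs to the supplementary materials.

### 4.1 The obstruction

Choose one sphere in each sheet of $u$, with dimensions summing to $d-1$, so that their images are linked. Their images under an injective map are unlinked, so that map must deviate substantially from $u$ on one of the spheres.

In even dimensions the spheres have unequal dimensions. The image of the larger one must then pass close to a whole family of translates of the smaller one. This produces the correction $2/(d+4)$.

### 4.2 Collapsing the cube

A piecewise linear (PL) map on a compact polyhedron is a *near-embedding* if it is a limit of bi-Lipschitz maps in the Lipschitz norm $\|\cdot\|_\infty+\mathrm{Lip}(\cdot)$. We call $f_N\circ\dots\circ f_1:Q\to\mathbb R^d$ *admissible* if $f_1$ is a near-embedding on $Q$ and each later $f_i$ is a near-embedding on a neighborhood in $\mathbb R^d$ of the preceding image.

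**Theorem 4.1** *Let $d\ge3$. For all large $M$ there is an admissible map $\pi$ whose image $Z$ has dimension at most $s$, and a PL map $\Phi:Z\to Q$, such that*

$$\mathrm{Lip}(\Phi\circ\pi)\le M,\qquad\int_Q|\Phi(\pi(x))-x|^2\,dx\le C_dM^{-s}.$$

The construction cuts $Q$ into cells at many scales, separated by walls of relative width $1/M$. Errors of order one occur where $s$ coarse walls meet, which is a set of measure $O(M^{-s})$. Injectivity also forces each cell to be joined to the boundary of $Q$ by a thin region on which the error is large. The main work is to pack these regions into a set of measure $o(M^{-s})$ without multiplying Lipschitz constants across scales.

### 4.3 From the collapse to an encoder

Since $2s<d$, the polyhedron $Z$ can be repositioned freely. The next lemma is a form of the classical stability of regular neighborhoods (Lickorish and Siebenmann, 1969). We prove it directly.

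**Lemma 4.1** *Let $Z\subset\mathbb R^d$ be a compact polyhedron with $2\dim Z<d$. Every PL map $Z\to\mathbb R^d$ can be approximated in Lipschitz norm by restrictions of PL embeddings of neighborhoods of $Z$.*

**Lemma 4.2** *Every admissible map $g$ is a uniform limit of maps in $\mathcal C(6^d\,\mathrm{Lip}(g)+1)$.*

The constant in Lemma 4.2 depends neither on the number of factors nor on their individual Lipschitz constants. Applying the two lemmas to a PL approximation of $u\circ\Phi$ gives Theorem 3.1(ii).

## 5 DISCUSSION

Under the assumptions of Theorem 3.2, the price of invertibility decays polynomially in $M$. In odd dimensions and in the plane, the exponent is the same for every overlapping canonical embedding. Our results concern the population problem, and their constants depend on $d$. They do not show that a training algorithm finds the encoders we construct.

Two questions remain open. The first is the exact exponent for even $d\ge4$, where a polyhedron of dimension $d/2$ can no longer be repositioned freely. The second is the joint dependence on $(m,M)$. Our lower bounds hold for every $m$, but our upper bounds let $m$ shrink with $M$.

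# Supplementary Materials

## A Supporting results and proofs for Section 3

### A.1 Proof of Theorem 3.1(i)

After a similarity of the target, the two sheets $U_1,U_2$ cover the ball $B=B(0,5)$. Put $g_k=g\circ(u|_{U_k})^{-1}$. These maps are injective and $CM$-Lipschitz, and their images are disjoint. Let

$$e(x)=\max_k|g_k(x)-x|,\qquad\varepsilon=\int_Be^2.$$

Then $0<\varepsilon\le C\int_Q|g-u|^2$.

Set $a=d-1-s$ and write $\mathbb R^d=\mathbb R^{a+1}\times\mathbb R^s$. Let $S$ be the unit sphere of $\mathbb R^{a+1}$, and let $S'$ be the unit sphere of $\mathbb Re_1\times\mathbb R^s$ centered at $e_1$. They are at distance one and have linking number $\pm1$.

By Fubini's theorem, some translate $S_0=S+t_0$ with $|t_0|\le1/10$ has $\int_{S_0}e^2\le C\varepsilon$. Likewise, $\int_{S'+t}e^2\le C\varepsilon$ for all $t$ in a set $\mathcal T\subset B(0,1/10)$ of measure at least $c$.

If $e\ge\rho$ at some point of $S'+t$, where $\rho\le1$, the Lipschitz bound gives $\int_{S'+t}e^2\ge c\rho^2(\rho/M)^s$. Put

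$$\rho=(C_1\varepsilon M^s)^{1/(s+2)}$$

with $C_1$ large. If $\rho\ge1/10$, then $\varepsilon\ge cM^{-s}$ and we are done. Otherwise $e<\rho$ on $S'+t$ for every $t\in\mathcal T$.

For $k=1,2$, consider the degree modulo two of

$$S_0\times(S'+t)\to\mathbb S^{d-1},\qquad(x,x')\mapsto\frac{g_1(x)-g_k(x')}{|g_1(x)-g_k(x')|}.$$

For $k=2$ it is zero, because the map extends to $x$ in the disc bounded by $S_0$. For $k=1$, deform $(x,x')$ linearly to $(w,-w)$, where $w=(x-x')/|x-x'|$. The two points remain distinct throughout. The resulting map is the degree $\pm1$ map $(x,x')\mapsto w$ followed by an odd map of the sphere. Its degree is odd by Borsuk's theorem.

Hence the linear homotopy from $g_1$ to $g_2$ on $S'+t$ meets $g_1(S_0)$. For each $t\in\mathcal T$ we thus find $x\in S_0$ with $\mathrm{dist}(g_1(x),S'+t)\le\rho$. This forces $e(x)\ge1/2$.

Choose a maximal family $x_1,\dots,x_N$ in $S_0\cap\{e\ge1/2\}$ whose images under $g_1$ are $\rho$-separated. The $2\rho$-neighborhoods of the spheres $g_1(x_i)-S'$ cover $\mathcal T$, so $N\rho^{a+1}\ge c$. The caps of radius $c\rho/M$ about the $x_i$ in $S_0$ are disjoint, and $e\ge1/4$ on them. Therefore

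$$\varepsilon\ge cN(\rho/M)^a\ge c\rho^{-1}M^{-a}.$$

Substituting for $\rho$ gives $\varepsilon\ge cM^{-(a(s+2)+s)/(s+3)}$. The exponent equals $\alpha_d$ both for $a=s$ and for $a=s+1$. □

### A.2 Proof of Theorem 3.1(ii)

Interpolate $u$ on a fine regular triangulation to obtain a PL map $\tilde u$ with $\mathrm{Lip}(\tilde u)\le C_d\mathrm{Lip}(u)$ and $\|\tilde u-u\|_\infty\le M^{-s}$. Take $\pi$ and $\Phi$ from Theorem 4.1. Then $\tilde u\circ\Phi\circ\pi$ is $CM$-Lipschitz and has squared error at most $CM^{-s}$.

By Lemma 4.1, we can replace $\tilde u\circ\Phi$ by a PL embedding $\iota$ of a neighborhood of $Z$ while keeping both bounds. The map $\iota\circ\pi$ is admissible, so Lemma 4.2 applies. Rescaling $M$ completes the proof. □

### A.3 Proof of Theorem 3.1(iii)

Normalize so that $u(Q)\subset[0,1)^2$, and let $N$ be a power of two. The Hilbert ordering of an $N\times N$ array of cells begins and ends at corners, makes consecutive cells adjacent, and makes each dyadic square an interval. Use it to enumerate the cells of $Q$, and the corresponding integer points $x_1,\dots,x_{N^2}$ of $D=[0,N-1]^2$.

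Divide the target square $[0,2)^2-\tau$ into $N^2$ cells, with $\tau$ uniform on $[0,1]^2$. Let $\beta$ be the unit-speed polygon through their centers in Hilbert order, prolonged by $1/N$ at both ends. Its length is $O(N)$. Let $t_k$ be the parameter of the target cell containing the image under $u$ of the center of the $k$th source cell. Perturb the $t_k$ by less than $N^{-3}$ to make them distinct.

We construct a PL embedding $f:D\to\mathbb R^2$ whose second coordinate $\varphi$ has three properties:

1. $\varphi(x_k)=t_k$.
2. On a grid edge $x_kx_l$ with $k<l$, the function $\varphi$ stays within $1/N$ of the convex hull of $t_k,\dots,t_l$.
3. $\mathrm{Lip}(\varphi)\le CN$.

Draw the Hilbert path as the polygonal graph through the points $(k,t_k)$. In the source, this path, prolonged to infinity outside $D$, separates the plane into two sides. The remaining grid edges on either side are noncrossing chords. Each unit square therefore has a *top edge*, whose index interval is the union of those of its other three edges. Each of those three is a path edge or the top edge of another square on the same side.

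Attach the squares of one side above the graph, in increasing order of the lengths of their index intervals. We keep the upper outline a graph throughout. When a square is attached, its three lower edges already lie on the outline. Call its corners, and the midpoints of those lower edges that are chords, its *lower vertices*.

Give the midpoint of the top edge a value exceeding the largest value at a lower vertex by $N^{-3}$. Extend $\varphi$ linearly over the fan of triangles joining this midpoint to the lower vertices. In the drawing, raise vertical arcs from the lower vertices to just below the new height, then join them to a common apex above the square. Tilt the two outer arcs slightly inward, so that the outline remains a graph.

The region between consecutive arcs is bounded by two strictly ascending chains. Cutting at the heights of its vertices gives a height-preserving PL homeomorphism from the corresponding triangle onto this region. These maps agree on shared edges, where they are determined by height. Attach the other side symmetrically, below the graph. Properties 1 and 2 hold by induction. Property 3 holds because the triangles have half-integer vertices and $\varphi$ has range $O(N)$.

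Let $w=N/M<1/N$. Let $\kappa:[0,1]\to[0,N-1]$ increase linearly by one across an interval of width $w$ about each interior point $i/N$, and be locally constant elsewhere. Put

$$g=\beta\circ\varphi\circ(\kappa\times\kappa).$$

This map is $CM$-Lipschitz. It is also admissible. Indeed, $\kappa\times\kappa$ and the projection onto the vertical axis are near-embeddings. The maps $f$ and $(0,t)\mapsto\beta(t)$ extend to PL homeomorphisms of the plane by the polygonal Schoenflies theorem.

Away from the walls of width $w$, the squared error is $O(N^{-2})$. The crossings of walls have total area at most $N^2w^2$. The rest consists of one strip of area at most $w/N$ for each grid edge.

For such an edge, let $r$ be the side of the smallest dyadic source square containing its two cells. Let $r'\ge2/N$ be the side of the smallest dyadic target square containing the image of that square. Property 2 gives $|g-u|\le Cr'$ on the strip. A randomly shifted grid of side $\varrho$ cuts a set of diameter $Cr$ with probability at most $Cr/\varrho$, so $\mathbb E[r'^2]\le Cr$. There are $O(N/r)$ edges for each dyadic $r$. Hence, for some $\tau$,

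$$\int_Q|g-u|^2\le C\big(N^{-2}+N^4M^{-2}+NM^{-1}\log N\big).$$

Take $N\asymp(M/\log M)^{1/3}$ and apply Lemma 4.2. □

### A.4 Proof of Theorem 3.2

Let $g$ be centered and isotropic, and put $a_k=|\mathbb E[g(W)u_k(W)]|^2$. Bessel's inequality gives $a_k\le1$ and $\sum_ka_k\le d$. The class $\mathcal C(M)$ is invariant under orthogonal maps. By the singular value decomposition, maximizing the objective over such maps and over $T$ gives

$$\|\mathbb E[g(W)X^\top]\|_F^2=\sum_k\gamma_k^2a_k.$$

Put $D(g)=\sum_{k\le d}(1-a_k)$. Since $\sum_{k>d}a_k\le D(g)$, the loss of $g$ lies between $(\gamma_d^2-\gamma_{d+1}^2)D(g)$ and $\gamma_1^2D(g)$.

Let $c_i\in[0,1]$ be the singular values of $\mathbb E[gu^\top]$. Minimizing over orthogonal $O$ gives

$$\min_O\mathbb E|Og-u|^2=2\sum_i(1-c_i)\le2\sum_i(1-c_i^2)=2D(g).$$

The lower bounds now follow from Theorem 3.1(i).

Conversely, suppose that $g\in\mathcal C(M/2)$ has $\mathbb E|g-u|^2=\varepsilon\le1/4$. Then $\Sigma_{g(W)}\succeq I_d/4$, so centering and whitening produce a map $\bar g\in\mathcal C(M)$. Since $D(\bar g)$ is the residual of the linear regression of $u$ on $\bar g$, it is at most $\varepsilon$. The upper bounds follow from Theorem 3.1(ii) and (iii). □

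## B Proofs of Lemmas 4.1 and 4.2

### B.1 Proof of Lemma 4.1

Triangulate a large cube so that $Z$ is an interior subcomplex and the given map $f$ is linear on its simplices. Perturb the identity at the vertices to obtain a PL embedding $\iota_0$. Perturb the vertex values of $f$ as well, so that all coordinates of all these values are algebraically independent.

Let $f^{(k)}$ consist of the first $k$ coordinates of $f$ and the last $d-k$ coordinates of $\iota_0$. Two simplices of $Z$ have at most $d+1$ vertices in total, so $f^{(k)}$ is injective. Two intersecting simplices have at most $d$ vertices. Hence the projection $\mathrm{pr}$ that forgets coordinate $k$ is locally injective on $Z'=f^{(k-1)}(Z)$.

Passing from $f^{(k-1)}$ to $f^{(k)}$ applies the map $x\mapsto x+\varphi(x)e_k$ for a PL function $\varphi$ on $Z'$. It suffices to extend this map to a PL embedding near $Z'$, and then to compose the extensions for $k=1,\dots,d$.

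Around $x\in Z'$, choose a box $B\times I$, with $I$ in direction $k$, such that $\mathrm{pr}$ is injective on $Z'\cap(B\times I)$ and $Z'$ misses $B\times\partial I$. On this part of $Z'$ we have $\varphi=\varphi_x\circ\mathrm{pr}$ for a PL function $\varphi_x\ge\min\varphi$ on $B$. Lower $\varphi_x$ so that it equals $\min\varphi$ near $\partial B$ and is unchanged near $\mathrm{pr}(x)$. Extend $\varphi_x\circ\mathrm{pr}$ by $\min\varphi$ outside the box.

The resulting function is PL near $Z'$ and locally independent of coordinate $k$. On $Z'$ it is at most $\varphi$, with equality near $x$. By compactness, a maximum $\bar\varphi$ of finitely many such functions extends $\varphi$. The map $x\mapsto x+\bar\varphi(x)e_k$ is locally injective, and it is injective on the compact set $Z'$. It is therefore injective on a neighborhood of $Z'$. □

### B.2 Proof of Lemma 4.2

Let $g=f_N\circ\dots\circ f_1$, and triangulate the domain of each $f_i$ so that $f_i$ is affine on simplices. Triangulate $Q$ so that every partial composition maps each simplex affinely into a simplex of the next triangulation.

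We first construct a smooth map $\sigma$ that sends a neighborhood of every simplex of $Q$ into that simplex. For a $k$-simplex $\tau$ with $k<d$, write points as $x+n$, where $x\in\mathrm{aff}\,\tau$ and $n\perp\tau$. Put

$$\sigma_\tau(x+n)=x+\big(1-\chi_\tau(x)\beta(|n|/\delta_k)\big)n.$$

Here $\chi_\tau$ is a smooth cutoff with values in $[0,1]$, supported in the relative interior of $\tau$. The function $\beta$ is smooth and nonincreasing, equals one on $[0,1]$, vanishes on $[3,\infty)$, and has $|\beta'|\le1$.

For small $\delta_k$, the supports of the maps $\sigma_\tau$ for different $k$-simplices are disjoint, and each meets only simplices containing $\tau$. Their composition $\sigma_k$ is then $6$-Lipschitz and maps every simplex into itself.

Choose the cutoffs by induction on $k$. Suppose that $\sigma_0\circ\dots\circ\sigma_{k-1}$ maps an open set $U\supset\partial\tau$ into $\partial\tau$, and take $\chi_\tau=1$ near $\tau\setminus U$. Then $\sigma_k$ maps a neighborhood of $\tau$ into $\tau\cup U$, which completes the inductive step. Thus $\sigma=\sigma_0\circ\dots\circ\sigma_{d-1}$ has the required property. It is $6^d$-Lipschitz and as close to the identity as we wish. Replacing each $\chi_\tau$ by $(1-\epsilon)\chi_\tau$ shows that it is a $C^1$ limit of diffeomorphisms mapping $Q$ into $Q$.

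We now show by induction that $G=f_i\circ\dots\circ f_1\circ\sigma$ is a Lipschitz-norm limit of bi-Lipschitz maps $G_\epsilon$ on $Q$. Near any $x\in Q$, the map $G$ is smooth and takes values in a single simplex of $f=f_{i+1}$. A barycentric coordinate that vanishes at $G(x)$ has a local minimum at $x$. Hence the range of $DG(x)$ is tangent to the smallest simplex containing $G(x)$, and

$$D(f\circ G)(x)=D(f|_\tau)\,DG(x)\quad\text{for every simplex }\tau\ni G(x).$$

For $x'$ near $x$ and small $\epsilon$, the point $G_\epsilon(x')$ lies only in such simplices. Continuity of $DG$ and compactness therefore give $f\circ G_\epsilon\to f\circ G$ in Lipschitz norm. Replacing $f$ by its bi-Lipschitz approximants completes the induction. The case $i=N$ proves the lemma. □

## C Proof of Theorem 4.1

### C.1 A Cantor grid and its projection

Fix a unit vector $v$ with nonzero entries whose pairwise ratios are irrational. Let $P$ be the orthogonal projection onto $V=v^\perp$. Constants in $O(\cdot)$ depend only on $d$.

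We choose, in order, a large constant $A=A(d)$, an odd integer $K$ such that

$$\Gamma\equiv4AK^{1/(s+1)}\quad\text{satisfies}\quad\Gamma^{2s+1}\le K^2/2,\tag{1}$$

and a sufficiently large $R$. Constants $C$ may depend on these choices, but not on the integer $n\to\infty$. Put

$$\lambda=R^{-2s-5},\qquad J=sn,\qquad M=\Gamma^{(2s+1)n},$$

$$b_j=s-\lceil j/n\rceil,\qquad r_{j,q}=R^{2(s-q)}\lambda^j,\qquad r_j=r_{j,0}.$$

Thus $R^5r_j=\lambda^{j-1}$. These values of $M$ form a geometric sequence, so it suffices to obtain Lipschitz constant $CM$ for them. We write $[t]=\min\{1,\max\{0,t\}\}$.

Generation $0$ is the interval $[0,1]$. To form generation $j\le J$, divide each interval of generation $j-1$ into $K$ equal parts and keep the central interval of length $\lambda^j$ in each part. Let $\Lambda_j$ be the set of their centers.

The *level* $\ell(t)$ is the first generation $j\ge1$ that does not contain $t$, or $J+1$ if there is none. Then

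$$\ell(t)=k<J\ \Longrightarrow\ \mathrm{dist}(t,\Lambda_{k+1})\ge\lambda^k/(2K).\tag{2}$$

For $1\le j\le J$, a *$j$-flat* is a set $L=o+\mathbb R^F$, where $o\in\Lambda_j^d$ and $F$ is a set of at most $b_j$ coordinate directions. Let $\mathcal S_j$ be the union of the $j$-flats. Every flat of a later generation lies within $\sqrt d\,\lambda^j$ of a parallel $j$-flat, which we call its *ancestor*.

**Lemma C.1** *Let $L=o+\mathbb R^F$ and $L'=o'+\mathbb R^{F'}$, where $o,o'\in\Lambda_j^d$ and $|F\cup F'|\le d-2$. Suppose that $\mathrm{dist}(\xi,L)$, $\mathrm{dist}(\xi',L')$ and $|P\xi-P\xi'|$ are all at most $t\le R^4r_j$. Then $L\cap L'\ne\varnothing$ and $|\xi-\xi'|=O(t)$. In particular, this applies to any two $j$-flats.*

**Proof of Lemma C.1.** Let $\tau=\langle\xi-\xi',v\rangle$. For $i\notin F\cup F'$ we have $|o_i-o_i'-\tau v_i|\le3t$. For two such indices,

$$|v_{i'}(o_i-o_i')-v_i(o_{i'}-o'_{i'})|\le6t\le6\lambda^{j-1}/R.$$

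The expression inside the absolute value is $K^{-1}\sum_{k=1}^j\lambda^{k-1}(v_{i'}n_k-v_in_k')$, with integers $|n_k|,|n_k'|<K$. Unless all these integers vanish, its first nonzero term dominates, and it has size at least $c(K)\lambda^{j-1}$. For large $R$, therefore, $o$ and $o'$ agree outside $F\cup F'$. It follows that $\tau=O(t)$. □

Given a $j$-flat $L$ of dimension $q$, decompose points uniquely as

$$\xi=\zeta+\tau v+\nu,\qquad\zeta\in L,\quad\nu\in N_F\equiv(\mathbb R^F+\mathbb Rv)^\perp.$$

Both $\zeta=\zeta_L$ and $\nu=\nu_L$ depend only on $P\xi$, and $|\nu|=\mathrm{dist}(P\xi,PL)$. Let $\|\nu\|$ be the maximum norm in a fixed orthonormal basis of $N_F$. Define

$$\vartheta_L(\zeta)=\Big[\min_{i\in F}\frac{\mathrm{dist}(\zeta_i,\Lambda_j)}{Rr_{j,q}}-1\Big],$$

with $\vartheta_L=1$ if $F=\varnothing$. The *tube* of $L$ is the closure of $\{\|\nu\|\le r_{j,q},\ \vartheta_L>0\}$. For every $j$-flat $L'$,

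$$\xi\text{ in the tube of }L,\quad\mathrm{dist}(P\xi,PL')\le d\,r_{j,q}\quad\Longrightarrow\quad L\subset L'.\tag{3}$$

Indeed, Lemma C.1 shows that the flats meet and that $\zeta$ is within $O(r_{j,q})$ of $L'$. The definition of $\vartheta_L$ then forces $F\subset F'$. In particular, distinct $j$-flats of equal dimension have disjoint tubes.

### C.2 The collapse

The collapse consists of three operations.

*Packing.* Consider the $K^{d-q}$ flats parallel to $L$, through points of $\Lambda_{j+1}^d$, that descend from $L$. Their normal coordinates are $\lambda^j\nu_1,\lambda^j\nu_2,\dots$, where the $\nu_i$ are distinct and depend only on $F$ and $K$. For large $R$, the cubes $B_i\subset N_F$ with centers $\nu_i$ and radius $A\lambda R^{2(s-q)}$ are disjoint.

Since $\dim N_F=d-1-q\ge s+1$, the cube of radius $R^{2(s-q)}$ has room in its interior for $K^{d-q}$ disjoint cubes of radius $\frac14R^{2(s-q)}K^{-1-1/(s+1)}$. These are larger than the $B_i$ by the factor

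$$\mu=(K\lambda\Gamma)^{-1}>1.$$

Choose a PL isotopy $\Theta^F_t$ supported in that cube, with $\Theta_0^F=\mathrm{id}$, such that $(\Theta_1^F)^{-1}$ is a homothety of ratio $\mu$ on each $B_i$. It exists because $\dim N_F\ge2$: shrink the cubes, move them one at a time along polygonal paths, and enlarge them. Define

$$\omega_L(\xi)=\zeta+\tau v+\lambda^j\Theta^F_t(\nu/\lambda^j),\qquad t=\min\Big\{\vartheta_L(\zeta),\Big[\frac{|\tau|}{R^4r_j}-1\Big]\Big\}.$$

Let $\omega_j$ apply these PL homeomorphisms for all $j$-flats, in increasing order of dimension. Put $\omega=\omega_J\circ\dots\circ\omega_1$.

*Lifting.* For $y\in V$, put

$$\chi_j(y)=\Big[2-\min_{j\text{-flats }L}\frac{\|\nu_L(y)\|}{R\lambda^j}\Big],\qquad z(y)=\sum_{j=1}^J\chi_j(y),\qquad H(\xi)=P\xi+z(P\xi)v.$$

If $\chi_j>0$, then $\chi_l=1$ for all $l<j$. Adding $\epsilon\langle\xi,v\rangle v$ shows that $H$ is a near-embedding.

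*Squeezing.* Let $\mathrm{clip}(\nu,r)$ truncate each coordinate of $\nu$ to $[-r,r]$. Define

$$\rho_L(\xi)=\xi-\mathrm{clip}\big(\nu,(t\,r_{j,q}-\|\nu\|)_+\big),\qquad t=\min\{\vartheta_L(\zeta),[j+1-\langle\xi,v\rangle]\}.$$

The number $t$ does not depend on $\nu$, and the subtracted term is $1$-Lipschitz in $\nu$ for $\|\cdot\|$. Multiplying that term by $1-\epsilon$ shows that $\rho_L$ is a near-embedding.

Let $\rho_j$ apply these maps for all $j$-flats, in decreasing order of dimension. Also let $\rho_0(\xi)=\xi-\mathrm{clip}(P\xi,C[1-\langle\xi,v\rangle])$, using a basis of $V$ and a large $C$. The map

$$\pi_0=\rho_0\circ\rho_1\circ\dots\circ\rho_J\circ H\circ\omega$$

is admissible.

Each $\omega_L$ and $\rho_L$ is $C$-Lipschitz, maps the tube of $L$ into itself, and is the identity outside it. It moves points parallel to $V$ by $O(r_{j,q})$. By (3), all maps of generations $j$ and later together move a point by $O(r_j)$.

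**Lemma C.2** *The polyhedron $Z=\pi_0(Q)$ has dimension at most $s$.*

**Proof of Lemma C.2.** Points of height $z=0$ are sent to the origin. Suppose that $j-1<z\le j$. Then the height cutoff in $\rho_j$ equals one, and $\rho_l$ is the identity for $l\le j-2$. When the point reaches $\rho_j$, its projection is within $O(R\lambda^j)$ of $P\mathcal S_j$.

We claim that, just before the squeezes of dimension $q$, either the projection has already been sent into $P\mathcal S_j$, or it is within $r_{j,q}/2$ of $PL$ for a $q$-dimensional $j$-flat $L$. This holds for $q=b_j$. In the second case, if $\vartheta_L=1$, then $\rho_L$ sends the projection into $PL$. Otherwise $q\ge1$, and after these squeezes it is within $3Rr_{j,q}\le r_{j,q-1}/2$ of the projection of a $(q-1)$-dimensional flat. This proves the claim.

The projection thus lands in $P\mathcal S_j$ at some step of $\rho_j$. After $\rho_j$, it lies in a finite union $Z_j$ of PL images of $P\mathcal S_j$. The final image lies in $\rho_{j-1}(Z_j+[j-1,j]v)$, which has dimension at most $b_j+1\le s$. □

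### C.3 The decoder

For $1\le k\le J+1$, let $G_k$ be the distribution function of the uniform measure on the points of $[0,1]$ of level $k$. On those points, $G_k'\asymp(K\lambda)^{-k}$. Put

$$\psi=(1-J/M)G_{J+1}+M^{-1}\sum_{k\le J}G_k.$$

Let $\psi_j$ replace $\psi$ by its linear interpolant on each interval of generation $j$. Such an interval has $\psi$-mass at most $K^{-j}$, so

$$|\psi_j-\psi|\le K^{-j},\qquad\psi_j'(t)\le C(K\lambda)^{-\min\{j,\ell(t)\}}.\tag{4}$$

In particular, $\psi$ varies by at most $CK^{-j}$ over distances $C\lambda^j$. We apply these functions to vectors coordinatewise.

Fix a smooth $w\ge0$ that equals one on $[0,1]$ and vanishes on $[2,\infty)$. For $y\in V$ within $Rr_j$ of $P\mathcal S_j$, define

$$\Phi_j(y)=\frac{\sum_Lw_L(y)\,\psi_j(\zeta_L(y))}{\sum_Lw_L(y)},\qquad w_L(y)=w\Big(\frac{|\nu_L(y)|}{Rr_j}\Big),$$

where the sums run over $j$-flats. The denominator is at least one. By Lemma C.1, at most $2^d$ weights are nonzero. Let $\Phi_0$ and $\Phi_{-1}$ be constant, equal to the center of $Q$. On $Z$, put

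$$\Phi(y+zv)=(j-z)\Phi_{j-2}(y)+(z-j+1)\Phi_{j-1}(y),\qquad j-1\le z\le j.$$

This is well defined: for $j\ge2$, a point of $Z$ with $j-1<z\le j$ projects to within $O(r_{j-1})$ of $P\mathcal S_{j-1}$. The map $\Phi:Z\to Q$ is continuous, and it is smooth on each simplex of some triangulation. Set $h=\Phi\circ\pi_0$.

**Lemma C.3** *(i) If at most $b_j$ coordinates of $\xi\in Q$ have level at most $j$, then $|h(\xi)-\psi(\xi)|\le CK^{-j}$.*

*(ii) For almost every $\xi$ and every $i$, let $k=\ell(\xi_i)$. Let $a$ be the number of coordinates of level at most $\min\{k+1,J\}$, truncated to the range $s\le a\le2s$. Then*

$$|\partial_ih(\xi)|\le C(K\lambda)^{-k}\,\Gamma^{n(a-s)}.$$

**Proof of Lemma C.3.** Write $y=P\omega(\xi)$ and $y'=P\pi_0(\xi)$.

*Step 1: where packing begins.* Let $j_0$ be the first $j$ with $\mathrm{dist}(\xi,\mathcal S_j)>R^3r_j$, or $J+1$ if there is none.

If $j<j_0$ and $\xi$ lies in the tube of a $j$-flat, Lemma C.1 gives $|\tau|=O(R^3r_j)$. Hence $\omega_j$ is the identity near $\xi$.

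If $j>j_0$, the maps forming $\omega_j$ are evaluated at distance at least $R^3r_{j_0}/2$ from $\mathcal S_j$. In any tube that contains such a point, the $\tau$-cutoff therefore equals one. So $\omega_j$ locally descends to a map of $V$.

*Step 2: proof of (i).* We may assume $j\ge2$. The hypothesis gives $\mathrm{dist}(\xi,\mathcal S_l)\le\sqrt d\,\lambda^l$ for all $l\le j$. Thus $j_0>j$, $|y-P\xi|\le\lambda^j$, and $z(y)\ge j$.

It follows that $h(\xi)$ is a convex combination of values $\psi_l(\zeta)$ with $l\ge j-1$. Each such $\zeta$ is within $\sqrt d\,\lambda^{j-1}$ of $\mathcal S_{j-1}$ and has $|P\zeta-P\xi|=O(Rr_{j-1})$. Lemma C.1 gives $|\zeta-\xi|\le C\lambda^j$, and (4) proves (i).

*Step 3: invariant directions.* From now on, assume that all PL quantities in the construction are affine functions of $\xi$ nearby. This holds almost everywhere.

Call a $j$-flat *near* if its projection is within $R^2r_j$ of $y$. Ancestors of near flats are near. Let $j_*$ be the last generation with a near flat, or $0$ if there is none. Let $E_j$ be the intersection of the direction sets of all near $j$-flats, with $E_0=\varnothing$ and $E_j=\{1,\dots,d\}$ for $j>j_*$. Then $E_j\subset E_{j+1}$.

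Every map of generation $j$ that is used is evaluated at a point projecting to within $O(r_j)$ of $y$, so only near flats contribute. Locally, generations after $j_*$ act trivially and $j_*-1\le z\le j_*$. Among the squeezes and decoders, only $\rho_{j_*}$, $\rho_{j_*-1}$, $\Phi_{j_*-1}$ and $\Phi_{j_*-2}$ enter. If $j_*\le1$, then $h$ is locally constant, so we assume $j_*\ge2$.

Suppose that a flat $L$ satisfies $|P\zeta-y|=O(r_j)$ at its evaluation point, and that $\mathrm{dist}(\zeta_i,\Lambda_j)\le3Rr_{j,q}$ for some $i\in F$. Then a near $j$-flat omits direction $i$, so $i\notin E_j$. Hence $\vartheta_L$ is locally independent of the coordinates in $E_j$.

Consequently, in generation $j$, the displacement of $\omega_L$ is locally invariant under translation by $\mathbb R^{E_j}$. The functions $\chi_j$ and $w_L$, and the displacement of $\rho_L$, are locally invariant under translation by $P\mathbb R^{E_j}$.

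For $x\in V$, put $|x|_l=\mathrm{dist}(x,P\mathbb R^{E_l})$. These seminorms decrease with $l$.

*Step 4: differentiating the decoder.* Let dots denote derivatives along a unit vector at $\xi$. We claim that

$$|\dot h|\le C\max_{0\le l\le j_*}(K\lambda)^{-l}|\dot y|_l.\tag{5}$$

By Step 3, $|\dot z|\le C\lambda^{-j_*}|\dot y|_{j_*}$ and $|\dot y'-\dot y|\le C|\dot y|_{j_*-1}$. Hence $|\dot y'|_l\le C|\dot y|_l$ for $l<j_*$.

By Lemma C.1 and (4), the values averaged in $h$ differ by at most $CK^{-j_*}$. Differentiating $z$ and the weights therefore contributes at most $C(K\lambda)^{-j_*}|\dot y|_{j_*-2}$.

The remaining terms have the form $\psi_j'(\zeta_i)\dot\zeta_i$ with $i\in F$. Put $l=\min\{j,\ell(\zeta_i)\}-1$. If $l\ge1$, then $\zeta$ is within $\sqrt d\,\lambda^l$ of an $l$-flat with directions $F\setminus\{i\}$, and this flat is near. So $E_l\subset F\setminus\{i\}$ in all cases, which gives $|\dot\zeta_i|\le C|\dot y'|_l$. Together with (4), this proves (5).

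*Step 5: the gain from packing.* Call $l$ *regular* if $j_0<l\le j_*-2$ and $E_l=E_{l+2}$. At most $2s+1$ generations between $j_0$ and $j_*$ are not regular. Fix a regular $l$, and write $E=E_l$ and $q=|E|$.

By Lemma C.1, the points $\zeta_L(y)$ of the near $(l+2)$-flats are within $O(R^2r_{l+2})$ of each other. Hence some $(l+2)$-flat with directions exactly $E$ projects to within $\lambda^{l+1}$ of $y$. Let $L^+$ and $L$ be its ancestors in generations $l+1$ and $l$.

Put $\xi^+=\omega_l\circ\dots\circ\omega_1(\xi)$. All near $(l+1)$-flats have dimension at least $q$, so $|P\xi^+-y|=O(r_{l+1,q})$. Thus $P\xi^+$ is within $O(r_{l+1,q})$ of $PL^+$. For $A$ large, $\nu_L(\xi^+)/\lambda^l$ is therefore interior to one of the cubes $B_i$.

Now undo $\omega_l$ near $\xi^+$. Flats of dimension above $q$ do not act, by (3). For $L$, both cutoffs equal one, by Steps 1 and 3. Flats of dimension below $q$ are not near. Hence $D\omega_l$ is the identity on $\mathbb R^E+\mathbb Rv$ and multiplication by $\mu^{-1}$ on $N_E$.

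A regular generation $l$ thus divides the seminorm $|\cdot|_l$ of the projected velocity by $\mu$, and does not increase $|\cdot|_{l'}$ for $l'\le l$. By Step 3, any other generation $l>j_0$ multiplies these seminorms by at most $C$. Generation $j_0$ is $C$-Lipschitz. It follows that $|\dot y|_l\le C\mu^{-(l-j_0)_+}$ for $l\le j_*$, and (5) gives

$$|Dh(\xi)|\le C(K\lambda)^{-j_0}\,\Gamma^{(j_*-j_0)_+}.\tag{6}$$

*Step 6: proof of (ii).* Suppose first that $j_0\ge k+2$. By Lemma C.1, every near $(k+1)$-flat is within $O(R^3r_{k+1})=O(R^{-2}\lambda^k)$ of $\xi$. By (2), it contains direction $i$. So $i\in E_l$ for all $l>k$. Differentiating along $e_i$ and using Steps 1 and 3 gives $\dot y=Pe_i$. Now (5) yields $|\partial_ih|\le C(K\lambda)^{-k}$.

Suppose next that $j_0\le k+1$. If $j_*<j_0$, then (6) suffices. Otherwise let $I$ be the set of coordinates of level at most $j_0$, and let $F$ be the direction set of a near $j_*$-flat. The point $\xi$ is within $\sqrt d\,\lambda^{j_0}$ of $o+\mathbb R^I$ for some $o\in\Lambda_{j_0}^d$. Also, $P\xi$ is within $2R^2r_{j_0}$ of the projection of a $j_0$-flat with directions $F$.

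If $|F\cup I|\le d-2$, Lemma C.1 would give $\mathrm{dist}(\xi,\mathcal S_{j_0})=O(R^2r_{j_0})$, contrary to the definition of $j_0$. Hence $b_{j_*}\ge|F|\ge2s-|I|$, that is, $j_*\le n(|I|-s)$. Since also $j_*\le ns$, we have $j_*\le n(a-s)$. Now (6) completes the proof. □

### C.4 Reparametrizing the cube

It remains to distribute the volume of $Q$ so that the derivative bound becomes uniform. We widen the walls only where more than $s$ of them meet.

For $s\le a\le2s$, put $\eta_a=\Gamma^{n(a-s)}/M=M^{-1+(a-s)/(2s+1)}$. Then

$$\eta_a\le M^{-1/2},\qquad\eta_a^{\,a}\le M^{-s-1/(2s+1)}\quad\text{for }a>s.\tag{7}$$

Let $Y_{k,a}$ be the set of points of $Q$ with at least $a$ coordinates in $K^{-k-1}\mathbb Z$. Define

$$\kappa_k(x)=\max\Big\{\frac1M,\ \max_{s<a\le2s}\Big(\eta_a-\frac{K^k}{4J}\,\mathrm{dist}_\infty(x,Y_{k,a})\Big)\Big\}.$$

Writing $x=G_{J+1}(\xi)$, put

$$\Psi_i(\xi)=x_i+\sum_{k\le J}\kappa_k(x)\big(G_k(\xi_i)-x_i\big).$$

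For large $n$ we have $\sum_k\kappa_k\le1/2$. Given two points $\xi$ and $\xi'$, let

$$D_i=|x_i-x_i'|+\sum_{k\le J}\kappa_k(x)|G_k(\xi_i)-G_k(\xi_i')|.$$

With the coefficients $\kappa_k(x)$ frozen, monotonicity shows that $\Psi_i$ changes by an amount between $D_i/2$ and $D_i$. Since $|G_k-G_{J+1}|\le K^{-k}$, varying the coefficients contributes at most $\|x-x'\|_\infty/4$. Hence

$$\tfrac14\max_iD_i\le\|\Psi(\xi)-\Psi(\xi')\|_\infty\le\tfrac54\max_iD_i.\tag{8}$$

So $\Psi$ is bi-Lipschitz. It maps every face of $Q$ into itself, and is therefore a homeomorphism of $Q$.

For $k=\ell(\xi_i)$, let $\delta_i=\kappa_k(x)G_k'(\xi_i)$, with the convention $\kappa_{J+1}=1$. By (8),

$$|D\Psi\,\dot\xi|\asymp\max_i\delta_i|\dot\xi_i|,\qquad|\det D\Psi|\le C\prod_i\delta_i.$$

*The Lipschitz bound.* A coordinate of level $l\le J$ is sent by $G_{J+1}$ into $K^{-l}\mathbb Z$. With $a$ as in Lemma C.3(ii), this gives $\kappa_k(x)\ge\eta_a$, and hence $|\partial_ih|\le CM\delta_i$. Thus $h\circ\Psi^{-1}$ is $CM$-Lipschitz.

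*The error bound.* We have

$$\int_Q|h\circ\Psi^{-1}-\mathrm{id}|^2\le C\int_Q|h-\Psi|^2\prod_i\delta_i\,d\xi,$$

and $|h-\Psi|$ is bounded.

First consider the set $\mathcal B$ where $\kappa_k(x)>1/M$ for some $k\le J$. Fix the levels $k_1,\dots,k_d$ of the coordinates, and let $I=\{i:k_i\le J\}$. The measure $\prod_i\delta_i\,d\xi$ is then $\prod_{i\in I}\kappa_{k_i}(x)$ times a probability measure under which the $x_i$, $i\notin I$, are independent and uniform.

On $\mathcal B$, let $a>s$ be the largest index with $\mathrm{dist}_\infty(x,Y_{k,a})\le4J\eta_aK^{-k}$ for some $k\le J$. Then $\kappa_l(x)\le\eta_a$ for every $l\le J$. Moreover, at least $a-|I|$ uniform coordinates are within that distance of $K^{-k-1}\mathbb Z$. The contribution of this case is at most

$$C\eta_a^{|I|}\cdot J(J\eta_a)^{(a-|I|)_+}\le CJ^{d+1}\eta_a^{\,a}.$$

Sum over $a$ and over the $(J+1)^d$ choices of levels. Since $J=O(\log M)$, (7) shows that $\mathcal B$ contributes at most $CM^{-s}$.

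Outside $\mathcal B$ we have $\Psi=\psi$, and the measure is at most $C(d\psi)^{\otimes d}$. Under $d\psi$, a coordinate has level at most $j$ with probability $j/M$. Let $j$ be the first generation for which more than $b_j$ coordinates have level at most $j$. This event has probability at most $C(j/M)^{b_j+1}$. On it, Lemma C.3(i) for generation $j-1$ gives $|h-\psi|\le CK^{-j}$, a bound that is trivial for $j=1$. If there is no such $j$, the error is at most $CK^{-J}$.

By (1), $K^{-2j}\le2^{-j}M^{-j/n}$, and by definition $b_j+1\ge s-j/n$. The contribution from outside $\mathcal B$ is therefore at most

$$CK^{-2J}+C\sum_{j\le J}K^{-2j}(j/M)^{b_j+1}\le CM^{-s}\Big(1+\sum_{j\ge1}j^s2^{-j}\Big)\le CM^{-s}.$$

*Passing to PL maps.* A continuous map that is smooth on each simplex of a finite complex can be approximated, together with its derivatives on each simplex, by linear interpolants on subdivisions (Munkres, 1966, §9). Apply this to $\Phi$ and $\Psi$. The interpolant $\tilde\Phi$ takes values in $Q$. A sufficiently close interpolant $\tilde\Psi$ is bi-Lipschitz and maps each face into itself, so it is a PL homeomorphism of $Q$.

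The map $\pi=\pi_0\circ\tilde\Psi^{-1}$ is admissible, and its image has dimension at most $s$ by Lemma C.2. For sufficiently close interpolants, $\tilde\Phi\circ\pi$ satisfies both bounds above. This completes the proof. □
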